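# HELLY NUMBERS FOR CONVEXLIKENESS IN VECTOR OPTIMISATION

Claude

*Autonomous unpublished manuscript*

We ask whether the convexlikeness of a vector optimisation problem, ordered by a polyhedral cone, can be decided on subproblems with few criteria. For criteria bounded below and an objective space of dimension $m\ge2$, subproblems with at most $2m-2$ criteria decide it. For criteria in $n$ variables with compact sublevel sets, the problem is convexlike as soon as the weighted sums of at most $n+1$ criteria have acyclic solution sets. For such criteria, uniqueness of the minimiser extends to all weighted sums from those with at most $n+1$ terms, and acyclicity extends from those with at most $2n$ terms. The numbers $2m-2$, $n+1$ and $2n$ are the best possible.

## 1. Introduction

Convexlikeness, introduced by Fan [7], is a standard hypothesis for scalarisation and multiplier rules in nonconvex vector optimisation. Unlike convexity, it cannot be checked on one criterion at a time, since every real function is convexlike.

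Let $E$ be a non-empty set and $Y$ a real vector space ordered by a pointed cone
$$C=\{y\in Y:\ (\forall i\in P)\ \ \lambda_i y\ge0\}$$
with non-empty interior. Here $P$ is finite and the $\lambda_i$ are distinct non-zero linear forms. Since $C$ is pointed, $Y$ has a finite dimension $m$. For $F:E\to Y$ we consider the problem
$$(VP)\qquad \inf\ F(x),\quad x\in E,$$
and call the functions $f_i=\lambda_iF$ its criteria.

Extending a result of Zlobec [16], Boissard [1] characterises the infima and efficient points of $(VP)$ by means of the subproblems in which one criterion is left out. She assumes that the whole problem is convexlike. Our question is whether this assumption can itself be decided on subproblems, and how many criteria they must contain. We obtain the following answers.

1. If $m\ge2$ and the criteria are bounded below, $(VP)$ is convexlike if and only if its subproblems with at most $2m-2$ criteria are. No topology on $E$ is needed (Theorem 1).

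2. Let $E\subset\mathbb R^n$ and let the criteria have compact sublevel sets. If every subproblem with at most $n+1$ criteria is convexlike and attains each of its minima on an acyclic set, for instance at a single point, then $(VP)$ is convexlike. Also, if every weighted sum of at most $n+1$ criteria has a unique minimiser, so does every weighted sum (Theorem 3, Corollaries 1 and 2).

3. In the same setting, if every weighted sum of at most $2n$ criteria has an acyclic solution set, so does every weighted sum (Theorem 4).

Examples show that none of these numbers can be lowered. They also show that boundedness in the first statement and acyclicity in the second cannot be omitted.

Reductions to few criteria are known for efficiency, see Ward [15], Malivert and Boissard [10], Ehrgott and Nickel [4]. These authors assume convex or quasiconvex criteria, whereas here convexlikeness is the conclusion.

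Deriving minimax properties from the topology of solution sets goes back to Debreu [3] and rests on the theorem of Eilenberg and Montgomery [5]. The closest recent work is by Chandrasekaran, Duff, Rodriguez and Shu [2]. For continuous data on a compact space, they prove that the value function of an equality-constrained maximisation problem is concave if a maximiser of the Lagrangian can be chosen continuously for all multipliers. For the order defined by $C$, Theorem 3 needs such a choice only for multipliers with at most $n+1$ non-zero terms, whatever the number of criteria.

Our topological tool, Theorem 2, is related to the Borsuk–Ulam type theorems of Simon, Spież and Toruńczyk [13] and of Schick, Simon, Spież and Toruńczyk [12]. Their results cover the case of a constant map $g$ and a polytope of dimension $n+1$, which, applied face by face, would suffice for the uniqueness statement. The idea of taking convex hulls of fibres is also theirs.

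Section 2 contains the definitions. Sections 3 and 4 treat the bounds in $m$ and in $n$ respectively, and Section 5 treats acyclicity. Section 6 applies the results to the characterisation of infima in [1].

## 2. Definitions and properties

We fix $e\in\operatorname{int}C$ and normalise the forms so that $\lambda_ie=1$. We write $P^i=P\setminus\{i\}$ and
$$D=co\{\lambda_i:\ i\in P\}.$$
The union of the faces of the polytope $D$ of dimension at most $k$ is denoted by $D_k$, so that $D_k=D$ when $k\ge\dim D$. By Carathéodory's theorem, every point of $D_k$ is a convex combination of at most $k+1$ of the $\lambda_i$. Inequalities between vectors of $\mathbb R^I$ are componentwise.

**Definition 1:** For a non-empty $I\subset P$, the subproblem $(VP)_I$ is the minimisation of $f_I=(f_i)_{i\in I}$ on $E$. Its minima are the minimal elements of $f_I(E)$. It is *convexlike* if for any $x,x'\in E$ and $t\in(0,1)$ there exists $z\in E$ such that
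$$(\forall i\in I)\quad f_i(z)\le tf_i(x)+(1-t)f_i(x').$$
It is *strictly convexlike* if all these inequalities can be made strict whenever $x\neq x'$. For $I=P$ we apply these terms to $(VP)$.

Thus $(VP)_I$ is convexlike if and only if $co\,f_I(E)\subset f_I(E)+\mathbb R^I_+$, and $(VP)$ is convexlike if and only if $F(E)+C$ is convex. Both properties of Definition 1 pass to subproblems.

**Definition 2:** For $\lambda\in D$, the value and the solution set of the weighted sum $\lambda F$ are
$$v(\lambda)=\inf_{x\in E}\lambda F(x),\qquad M(\lambda)=\{x\in E:\ \lambda F(x)=v(\lambda)\}.$$

We shall often assume

**(H)** $E\subset\mathbb R^n$, $n\ge1$, and the sets $\{x\in E: f_i(x)\le t\}$ are compact for all $i\in P$ and $t\in\mathbb R$.

This holds for lower semicontinuous criteria on a compact set, and for coercive lower semicontinuous criteria on a closed set.

**Proposition 1.** *Under* (H), *the function $v$ is bounded, concave and upper semicontinuous on $D$. Each $M(\lambda)$ is non-empty, and the graph $\{(\lambda,x):\lambda\in D,\ x\in M(\lambda)\}$ is compact. For each $x\in E$, the set $\{\lambda\in D: x\in M(\lambda)\}$ is convex.*

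PROOF: The $f_i$ are lower semicontinuous and bounded below. Adding a multiple of $e$ to $F$, we may suppose $f_i\ge0$. Then $v$ is bounded, and it is concave and upper semicontinuous as an infimum of linear functions. The last assertion follows because $\lambda\mapsto\lambda F(x)-v(\lambda)$ is convex and non-negative.

Let $\lambda^\nu=\sum w^\nu_i\lambda_i$ be convex combinations, and let $x_\nu\in E$ satisfy $\lambda^\nu F(x_\nu)-v(\lambda^\nu)\to0$. Along a subsequence $w^\nu\to w$, and we put $\lambda=\sum w_i\lambda_i$. For an index with $w_i>0$ the sequence $f_i(x_\nu)$ is bounded, so a further subsequence of $(x_\nu)$ converges to some $x\in E$. Then
$$\lambda F(x)\le\liminf\lambda^\nu F(x_\nu)\le\limsup v(\lambda^\nu)\le v(\lambda).$$
This proves the compactness of the graph and, taking $\lambda^\nu$ constant, that $M(\lambda)\ne\emptyset$. □

We use the Perron–Frobenius theorem in the following form [9, Chapter 8]: a non-negative square matrix $A$ has a non-negative eigenvector for the eigenvalue $\rho(A)$, its spectral radius.

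**Proposition 2.** *Let $m\ge2$ and $p>2m-2$. Let $A$ be a non-negative $p\times p$ matrix with zero diagonal. If the columns of $\mathrm{Id}-A$ lie in a subspace of dimension at most $m$ containing $\mathbf 1=(1,\dots,1)$, then $\rho(A)>1$.*

PROOF: As $p>m$, the matrix $\mathrm{Id}-A$ is singular, so $\rho(A)\ge1$. Suppose $\rho(A)=1$. There exists $q\ge0$, $q\ne0$, with $q^T(\mathrm{Id}-A)=0$. Hence $\mathbf 1$ is not in the range of $\mathrm{Id}-A$, whose rank is therefore at most $m-1$. The eigenvalue $1$ of $A$ thus has multiplicity $k\ge p-m+1$. The other eigenvalues have real part at least $-1$, so
$$0=\operatorname{tr}A\ge k-(p-k)\ge p-2m+2>0,$$
a contradiction. □

We denote by $H^*$ Čech cohomology with coefficients in $\mathbb Z_2$, and by $\tilde H^*$ its reduced version.

**Definition 3:** A compact metric space $K$ is *acyclic* if it is non-empty and $\tilde H^*(K)=0$.

Compact contractible sets are acyclic. On the line the acyclic sets are the compact intervals, and in the plane they are the continua with connected complement. We need three standard facts [14, Chapter 6].

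**(T1)** (Vietoris–Begle) A continuous surjection between compact metric spaces with acyclic fibres induces an isomorphism on $H^*$.

**(T2)** If $K\subset\mathbb R^n$ is compact, then $H^j(K)=0$ for $j\ge n$.

**(T3)** Let $K$ be a non-empty compact subset of a Euclidean space with $\tilde H^j(K)=0$. Every neighbourhood $O$ of $K$ contains a neighbourhood $O'$ of $K$ such that every reduced singular $j$-cycle mod 2 in $O'$ bounds in $O$.

For (T3), take a compact polyhedral neighbourhood of $K$ inside $O$. Its $\tilde H^j$ is finite dimensional, so by continuity it restricts to zero on a smaller neighbourhood. Since $\mathbb Z_2$ is a field, the corresponding map in homology is zero as well.

## 3. Convexlikeness and the dimension of the objective space

In this section $E$ is an arbitrary set, and $F(E)+C$ need not be closed.

**Theorem 1.** *Suppose that $m\ge2$ and that each $f_i$ is bounded below on $E$. Then $(VP)$ is convexlike if and only if every subproblem with at most $2m-2$ criteria is convexlike.*

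PROOF: Necessity is clear. For sufficiency, by induction, it is enough to take $I\subset P$ with $|I|>2m-2$, to suppose each $(VP)_{I\setminus\{i\}}$ convexlike, and to prove that $(VP)_I$ is convexlike. The set $U=co\,f_I(E)$ is bounded below. It lies in the subspace $L=\{(\lambda_iy)_{i\in I}:y\in Y\}$, which has dimension at most $m$ and contains $\mathbf 1$.

Suppose that some $y\in U$ is not in $f_I(E)+\mathbb R^I_+$, and set $K=\{u\in U:u\le y\}$. For $u\in K$ and $i\in I$, the hypothesis gives $b^i(u)\in f_I(E)$ with $b^i_k(u)\le u_k$ for $k\neq i$. Necessarily $b^i_i(u)>y_i$. We set
$$z^i(u)=\frac{b^i(u)-u}{b^i_i(u)-u_i}\in L .$$
The $i$th entry of $z^i(u)$ is $1$ and its other entries are non-positive.

Let $J$ be the set of $k\in I$ such that $u_k=y_k$ for all $u\in K$. By averaging, there exists $w\in K$ with $w_k<y_k$ for all $k\notin J$. We have
$$u\in U,\quad (\forall k\in J)\ u_k\le y_k\quad\Longrightarrow\quad(\forall k\in J)\ u_k=y_k,\tag{1}$$
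because $w+\theta(u-w)\in K$ for small $\theta>0$.

We now choose a vector $z^i\in L$ for each $i\in I$. For $i\in J$ we take $z^i=z^i(w)$. If $J\ne I$, let
$$\delta=\min_{k\notin J}(y_k-w_k)>0,\qquad K'=\{u\in U:u\le w\},\qquad s=\inf_{u\in K'}\sum_ku_k .$$
The number $s$ is finite, and we choose $u^\nu\in K'$ with $\sum_ku^\nu_k\to s$. For $i\notin J$, the denominator of $z^i(u^\nu)$ exceeds $\delta$. Hence
$$u^\nu+\delta z^i(u^\nu)\in U,\tag{2}$$
and the vectors $z^i(u^\nu)$ are bounded, since $U$ is bounded below and $u^\nu\le w$. By (1), applied to $u^\nu$ and to $b^i(u^\nu)$, their entries with index in $J$ vanish. Passing to a subsequence, we set $z^i=\lim z^i(u^\nu)$ for $i\notin J$.

The matrix with columns $z^i$ has the form $\mathrm{Id}-A$ of Proposition 2. So there exist $\gamma>0$ and $t\ge0$ with $\sum t_i=1$ such that
$$\sum_{i\in I}t_iz^i=-\gamma t.\tag{3}$$
For small $\theta>0$ the point $w+\theta\sum_{i\in J}t_iz^i$ belongs to $U$. By (3), its entry of index $k\in J$ is $y_k-\theta\gamma t_k$. From (1) we obtain $t_k=0$ for all $k\in J$. In particular $J\neq I$, and by (2)
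$$\tilde u^\nu=u^\nu+\delta\sum_{i\notin J}t_iz^i(u^\nu)\in U .$$
If $t_k=0$, then $\tilde u^\nu_k\le u^\nu_k$ by the signs of the entries. If $t_k>0$, the same holds for large $\nu$ by (3). Thus $\tilde u^\nu\in K'$ for large $\nu$, while $\sum_k\tilde u_k^\nu\to s-\delta\gamma<s$. This is a contradiction. □

**Example 1:** The number $2m-2$ cannot be lowered. Take $Y=\mathbb R\times\mathbb R^{m-1}$ with the $2m-2$ forms $(t,x)\mapsto t\pm x_i$. Let $E$ be the boundary of the cube $[-1,1]^{m-1}$ and $F(x)=(0,x)$. The criteria are $\pm x_i$, and $(VP)$ is not convexlike because $0\in co\,E\setminus E$. If the criterion $x_i$ is left out, any point of the cube is dominated by the point of $E$ obtained by raising its $i$th coordinate to $1$. The case of $-x_i$ is symmetric. So all proper subproblems are convexlike.

**Example 2:** Boundedness below cannot be omitted. For $m\ge3$, take $C$ with arbitrarily many facets, one for each $\lambda_i$. Let $E=Y\setminus(-C)$ and let $F$ be the inclusion. For each $i$ there exists $c$ with $\lambda_ic>0$ and $\lambda_kc\le0$ for $k\ne i$. For any $y\in Y$ we have $y+tc\in E$ for large $t$, so $(VP)_{P^i}$ is convexlike. But $0\in co\,E$ and $E\cap(-C)=\emptyset$, so $(VP)$ is not convexlike.

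## 4. Convexlikeness and the number of variables

When $C$ is an orthant, $m=|P|$ and Theorem 1 gives no reduction. We therefore look for a bound in terms of $n$. Some condition on the solution sets is then needed, even for polynomials in one variable.

**Example 3:** Let $E=\mathbb R$, $P=\{1,\dots,p\}$ with $p\ge3$, and $f_i(x)=\prod_{k\in P^i}(x-k)^2$. The point $x=i$ minimises all the criteria of $(VP)_{P^i}$, so every proper subproblem is convexlike. If $f_P(z)\le\frac12(f_P(1)+f_P(2))$, then $f_3(z)=0$, so $z\in P^3$. The inequality then fails for the criterion of index $z$. Hence $(VP)$ is not convexlike.

Our tool is a coincidence theorem in which the data are given only on the $n$-dimensional skeleton of a polytope. Its proof uses the chain construction familiar from homological proofs of the Knaster–Kuratowski–Mazurkiewicz lemma.

**Theorem 2.** *Let $Q$ be a polytope, $n\ge1$, and $\Sigma$ the union of the faces of $Q$ of dimension at most $n$. Let $\Gamma\subset\Sigma\times\mathbb R^n$ be a compact set whose fibre over each point of $\Sigma$ is acyclic. For every continuous $g:\mathbb R^n\to Q$ there exists $x\in\mathbb R^n$ such that*
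$$g(x)\in co\{\mu:(\mu,x)\in\Gamma\}.$$

PROOF: The case $\dim Q=0$ is trivial. We suppose $Q\subset\mathbb R^d$ with $d\ge1$ and $0\in\operatorname{int}Q$. For each non-empty face $G$ of $Q$, including $Q$, let $\Gamma_G=\Gamma\cap(G\times\mathbb R^n)$ and
$$Z_G=\begin{cases}\Gamma_G&\text{if }\dim G\le n,\\[2pt] \bigl\{(\mu,x):\ \mu\in co\{\mu':(\mu',x)\in\Gamma_G\}\bigr\}&\text{if }\dim G>n.\end{cases}$$
These sets are non-empty and compact, they increase with $G$, and $Z_G\subset G\times\mathbb R^n$.

If $\dim G\le n$, then $Z_G$ is acyclic by (T1) applied to its projection onto $G$. If $\dim G>n$, the projection of $Z_G$ onto its image in $\mathbb R^n$ has convex fibres, so $H^j(Z_G)=0$ for $j\ge n$ by (T1) and (T2). In both cases
$$\tilde H^{k-1}(Z_G)=0\qquad\text{for }k=\dim G\ge1.\tag{4}$$

Suppose that the conclusion fails, so that $\mu\ne g(x)$ on $Z_Q$. For a proper face $G$ we then have $\mu\neq tg(x)$ for all $(\mu,x)\in Z_G$ and $t\in[0,1]$, because $tg(x)\in\operatorname{int}Q$ when $t<1$. By compactness, there exists a positive $\varepsilon<\operatorname{dist}(0,\partial Q)$ such that these conditions still hold on the open $\varepsilon$-neighbourhoods of $Z_Q$ and of the $Z_G$.

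Using (4) and (T3), we choose successively $\varepsilon=\varepsilon_d\ge\varepsilon_{d-1}\ge\dots\ge\varepsilon_0>0$ with the following property. For each face $G$ of dimension $k\ge1$, every reduced $(k-1)$-cycle in the $\varepsilon_{k-1}$-neighbourhood of $Z_G$ bounds in its $\varepsilon_k$-neighbourhood.

By induction on $k=\dim G$, we obtain singular $k$-chains $c_G$ mod 2 in the $\varepsilon_k$-neighbourhood of $Z_G$ such that $c_G$ is a point when $k=0$ and
$$\partial c_G=\sum_{G'\text{ facet of }G}c_{G'}\qquad(k\ge1).$$
Indeed, the right side is a reduced cycle, since an edge has two vertices and a face of codimension two lies in exactly two facets.

Let $\pi(\mu,x)=\mu$ and $z=\partial c_Q$. The map $(\mu,x)\mapsto\mu-g(x)$ does not vanish on the support of $c_Q$, so it sends $z$ to a boundary in $\mathbb R^d\setminus\{0\}$. The homotopy $\mu-tg(x)$ does not vanish on the support of $z$. Therefore $\pi_\#z$ is also a boundary in $\mathbb R^d\setminus\{0\}$.

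On the other hand, $G\mapsto\pi_\#c_G$ is an augmentation-preserving chain map on the cellular chain complex of $\partial Q$. It is carried by the $\varepsilon$-neighbourhoods of the proper faces, which are convex subsets of $\mathbb R^d\setminus\{0\}$. The same is true of the chain map given by barycentric subdivision. By the acyclic carrier theorem, the two maps are chain homotopic in $\mathbb R^d\setminus\{0\}$. Thus $\pi_\#z$ is homologous to the fundamental cycle of $\partial Q$, which does not bound in $\mathbb R^d\setminus\{0\}$. This is a contradiction. □

We apply this theorem under (H) and the following hypothesis.

**(A)** There is a compact set $\Gamma\subset\{(\lambda,x):\lambda\in D_n,\ x\in M(\lambda)\}$ whose fibre over each $\lambda\in D_n$ is acyclic.

By Proposition 1, (A) holds if the weighted sums of at most $n+1$ criteria have acyclic solution sets. It also holds if a minimiser can be chosen continuously on $D_n$.

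**Theorem 3.** *Suppose that* (H) *and* (A) *hold. Then $(VP)$ is convexlike, and more precisely*
$$F(E)+C=\{y\in Y:\ (\forall\lambda\in D_n)\ \ \lambda y\ge v(\lambda)\}.\tag{5}$$
*Moreover, every $\lambda\in D$ is a convex combination $\sum t_k\mu_k$, with $t_k>0$ and $\mu_k\in D_n$, such that*
$$(\forall x\in E)\quad\lambda F(x)-v(\lambda)=\sum_kt_k\bigl(\mu_kF(x)-v(\mu_k)\bigr).\tag{6}$$
*In particular $M(\lambda)=\bigcap_kM(\mu_k)$.*

PROOF: The left side of (5) is clearly contained in the right side. Let $y$ belong to the right side, and suppose $y\notin F(E)+C$. Then the compact sets $A_i=\{x\in E:f_i(x)\le\lambda_iy\}$ have no common point. Put $\phi_i(x)=\min\{1,\operatorname{dist}(x,A_i)\}$, with $\phi_i=1$ if $A_i$ is empty, and
$$g(x)=\frac{\sum_i\phi_i(x)\lambda_i}{\sum_i\phi_i(x)}\in D .$$
For $x\in E$, we have $\phi_i(x)>0$ exactly when $f_i(x)>\lambda_iy$. Hence $g(x)F(x)>g(x)y$ for all $x\in E$.

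Theorem 2 gives $x\in E$ and a convex combination $g(x)=\sum t_k\mu_k$ with $\mu_k\in D_n$ and $x\in M(\mu_k)$. Then
$$g(x)F(x)=\sum_k t_kv(\mu_k)\le g(x)y,$$
a contradiction. This proves (5), whose right side is convex.

Now let $g$ be the constant $\lambda$. Theorem 2 gives $\lambda=\sum t_k\mu_k$ with $t_k>0$ and $\mu_k\in D_n$, together with a point common to all the $M(\mu_k)$. This point minimises $\lambda F$, so $v(\lambda)=\sum t_kv(\mu_k)$, and (6) follows. □

Theorem 3 contains the intersection statement of Helly's topological theorem [8]. Suppose that any $n+1$ or fewer of finitely many compact sets $A_i\subset\mathbb R^n$ have an acyclic intersection. Then (5), with $f_i=\operatorname{dist}(\cdot,A_i)$ and $y=0$, gives a point common to all of them.

The next two results state the theorem in terms of subproblems.

**Corollary 1.** *Under* (H), *suppose that every subproblem with at most $n+1$ criteria is convexlike and attains each of its minima on an acyclic set. Then* (A) *holds, and $(VP)$ is convexlike.*

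PROOF: Let $\lambda\in D_n$, and write $\lambda=\sum_{i\in I}w_i\lambda_i$ with $|I|\le n+1$ and $w_i>0$. The set
$$T=\{u\in f_I(E)+\mathbb R^I_+:\ w\cdot u=v(\lambda)\}$$
is convex. Since the $w_i$ are positive, it equals $f_I(M(\lambda))$ and consists of minima of $(VP)_I$.

On $M(\lambda)$ the functions $f_i$, $i\in I$, are lower semicontinuous and $\sum w_if_i$ is constant, so they are continuous there. The fibres of $f_I:M(\lambda)\to T$ are the sets on which these minima are attained. By (T1), $M(\lambda)$ is acyclic. □

**Corollary 2.** *Under* (H), *the following conditions are equivalent.*

1. *Every subproblem with at most $n+1$ criteria is strictly convexlike.*
2. *$M(\lambda)$ is a single point for every $\lambda\in D_n$.*
3. *$M(\lambda)$ is a single point for every $\lambda\in D$.*
4. *$(VP)$ is strictly convexlike.*

PROOF: The implications $4\Rightarrow1\Rightarrow2$ follow from the definitions, and $2\Rightarrow3$ follows from Theorem 3.

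Assume 3, and let $y=tF(x)+(1-t)F(x')$ with $x\neq x'$ and $0<t<1$. The lower semicontinuous function $\lambda\mapsto\lambda y-v(\lambda)$ is positive on $D$, so it is bounded below by some $\varepsilon>0$. By (5), $y-\varepsilon e\in F(E)+C$, which gives 4. □

**Example 4:** The number $n+1$ cannot be lowered in Theorem 3 or in Corollaries 1 and 2. Let $a_0,\dots,a_n\in\mathbb R^n$ be unit vectors forming a regular simplex with centre $0$, whose inradius is $1/n$. Take $0<\delta<1/n$ and
$$E=\{x:\|x\|\ge\delta\},\qquad f_i(x)=\|x-a_i\|^2 .$$
A weighted sum of at most $n$ criteria has the unique minimiser $\sum w_ia_i$, which lies on the boundary of the simplex. By Corollary 2, every proper subproblem is strictly convexlike, and so attains each of its minima at a single point.

However, for $\|x\|=\delta$ we have $\frac12(f_i(x)+f_i(-x))=1+\delta^2$. A point $z\in E$ with $f_i(z)\le1+\delta^2$ for all $i$ would satisfy $a_i\cdot z\ge0$ for all $i$, which forces $z=0\notin E$. So $(VP)$ is not convexlike. Also, $\sum f_i$ is minimised on a whole sphere.

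Since the bound does not depend on the number of criteria, it extends to infinite families.

**Corollary 3.** *Let $E\subset\mathbb R^n$ be compact, $T$ a compact metric space and $f:E\times T\to\mathbb R$ continuous. For a Borel probability measure $\eta$ on $T$, set $f_\eta(x)=\int f(x,t)\,d\eta(t)$. If $f_\eta$ has a unique minimiser whenever $\eta$ is supported on at most $n+1$ points, then it has a unique minimiser for every $\eta$.*

PROOF: The set $S$ of probability measures supported on at most $n+1$ points is weakly compact. The map $\eta\mapsto f_\eta$ is continuous from the weak topology to the uniform one. If $\eta$ has finite support, (6) gives a probability measure $\tau$ on $S$ such that
$$(\forall x\in E)\quad f_\eta(x)-\min f_\eta=\int_S\bigl(f_\zeta(x)-\min f_\zeta\bigr)\,d\tau(\zeta).$$
Finitely supported measures are weakly dense, and the probability measures on $S$ form a weakly compact set. So such a $\tau$ exists for every $\eta$.

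The integrand is continuous and non-negative. Therefore every minimiser of $f_\eta$ minimises $f_\zeta$ for each $\zeta$ in the support of $\tau$, and so it is unique. □

## 5. Acyclicity of the solution sets

Theorem 3 expresses $M(\lambda)$ as an intersection of solution sets of small subproblems. Such an intersection need not be acyclic when its members are. The following result gives the number of criteria needed for acyclicity to extend to all weights.

**Theorem 4.** *Under* (H), *if $M(\lambda)$ is acyclic for every $\lambda\in D_{2n-1}$, then it is acyclic for every $\lambda\in D$. In particular, this is so if all weighted sums of at most $2n$ criteria have acyclic solution sets.*

PROOF: The hypograph $\{(\mu,t):\mu\in D,\ t\le v(\mu)\}$ is closed and convex. For $\lambda\in D$, let $\Phi(\lambda)$ be its face containing $(\lambda,v(\lambda))$ in its relative interior [11, Section 18]. This face is closed. It lies in the graph of $v$, since otherwise it would contain a vertical segment, and hence points above $(\lambda,v(\lambda))$.

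So $\Phi(\lambda)$ projects bijectively onto a compact convex set $\sigma(\lambda)\subset D$, on which $v$ is affine, and $\lambda\in\operatorname{ri}\sigma(\lambda)$. If $\mu$ is in the relative boundary $\partial\sigma(\lambda)$, then $\Phi(\mu)$ is a proper face of $\Phi(\lambda)$, so $\dim\sigma(\mu)<\dim\sigma(\lambda)$.

For each $x\in E$, the function $\mu\mapsto\mu F(x)-v(\mu)$ is affine and non-negative on $\sigma(\lambda)$. If it vanishes at a relative interior point, it vanishes identically. Therefore
$$M(\mu)\supset M(\lambda)\ \text{ for }\mu\in\sigma(\lambda),\qquad M(\mu)=M(\lambda)\ \text{ for }\mu\in\operatorname{ri}\sigma(\lambda).\tag{7}$$

Suppose that the theorem is false. Take a face $G$ of $D$ of least dimension $d$ containing a point $\lambda$ for which $M(\lambda)$ is not acyclic. Among these points of $G$, choose $\lambda$ with $k=\dim\sigma(\lambda)$ least, and write $\sigma=\sigma(\lambda)$. Then $d\ge2n$, $\lambda\in\operatorname{ri}G$ and $\sigma\subset G$. Moreover $M(\mu)$ is acyclic for every $\mu\in\partial G\cup\partial\sigma$.

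We first prove
$$k\ge d-n\ge n.\tag{8}$$
If $k\le d-n-1$, there is an affine subspace $N\subset\operatorname{aff}G$ of dimension $n+1$ with $N\cap\sigma=\{\lambda\}$. The polytope $Q=N\cap G$ has dimension $n+1$, and its faces of dimension at most $n$ lie in $\partial G$. We apply Theorem 2 to the graph of $M$ over $\partial Q$, with $g$ the constant $\lambda$. It gives a convex combination $\lambda=\sum t_l\mu_l$, with $t_l>0$ and $\mu_l\in\partial Q$, such that the $M(\mu_l)$ have a common point. As in Theorem 3,
$$(\lambda,v(\lambda))=\sum_l t_l\,(\mu_l,v(\mu_l)).$$
Since $\Phi(\lambda)$ is a face, $\mu_l\in N\cap\sigma=\{\lambda\}$. This contradicts $\mu_l\in\partial G$ and proves (8).

Let $\Gamma$ and $\Gamma'$ be the graphs of $M$ over $\sigma$ and over $\partial\sigma$, and let $K=M(\lambda)$. By (T1), $\Gamma'$ has the cohomology of the sphere $S^{k-1}$. The projection of $\Gamma$ onto its image in $\mathbb R^n$ has convex fibres by Proposition 1. Hence $H^j(\Gamma)=0$ for $j\ge n$, by (T1) and (T2).

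By (7), the inclusion of $(\sigma\times K,\partial\sigma\times K)$ in $(\Gamma,\Gamma')$ is a relative homeomorphism of compact pairs. Strong excision and the Künneth formula give
$$H^{j+k}(\Gamma,\Gamma')\cong H^j(K)\qquad(j\ge0).$$
By (8) we have $H^{j+k}(\Gamma)=0$. The exact sequence of the pair therefore gives a surjection
$$\tilde H^{j+k-1}(S^{k-1})\longrightarrow H^j(K)\qquad(j\ge0).$$
Thus $H^j(K)=0$ for $j>0$ and $\dim H^0(K)\le1$. As $K$ is non-empty, it is acyclic, which contradicts the choice of $\lambda$. □

**Example 5:** The number $2n$ cannot be lowered. In $E=\mathbb R^n$ let $B=[-1,1]^n$, $a=(0,\dots,0,1)$ and $b=(0,\dots,0,3)$. Take an $(n-1)$-simplex in the hyperplane $x_n=2$ with centre $(a+b)/2$ and facets $T_1,\dots,T_n$, where $T_1=\emptyset$ if $n=1$. Set
$$A_i=B\cup co(T_i\cup\{a\})\cup co(T_i\cup\{b\}).$$
The intersection of fewer than $n$ of the $A_i$ is the cube $B$ with the suspension of a simplex attached at $a$, so it is contractible. The intersection of all of them is $B\cup\{b\}$.

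The map $\phi(x)=x/\max\{1,\|x\|_\infty^2\}$ is the identity on $B$ and sends the complement of $B$ into $\operatorname{int}B$. Consider the $2n$ continuous coercive criteria
$$f_i^\pm(x)=\operatorname{dist}(x,A_i)\pm\phi_i(x).$$
Their sum with weights $w_i^\pm\ge0$ is
$$\sum_i(w_i^++w_i^-)\operatorname{dist}(x,A_i)+(w^+-w^-)\cdot\phi(x).$$
If $w^+\ne w^-$, its solution set is a face of $B$. If $w^+=w^-$, its solution set is the intersection of the $A_i$ with $w_i^+>0$. Hence every weighted sum of at most $2n-1$ criteria has a contractible solution set, while the sum of all the criteria has the disconnected solution set $B\cup\{b\}$.

## 6. Characterisation of infima and efficient points

We recall the notions used in [1]. The upper closure of $F(E)$, due to Dolecki and Malivert [6], is
$$cl_+F(E)=\{\omega_0\in Y:\ \omega_0+(C\setminus\{0\})\subset F(E)+(C\setminus\{0\})\}.$$
Its minimal elements are the infima of $(VP)$. By [1, Theorem 1], a point $\omega_0\in cl_+F(E)$ is an infimum if and only if no $x\in E$ satisfies $\omega_0-F(x)\in C\setminus\{0\}$. In particular, $x^*\in E$ is efficient if and only if $F(x^*)$ is an infimum.

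For $i\in P$, let $\Psi_i(\omega_0)$ be the set of the $\lambda_j$, $j\in P^i$, such that $f_j(x)=\lambda_j\omega_0$ for every $x\in E$ satisfying $f_k(x)\le\lambda_k\omega_0$ for all $k\in P^i$. For convexlike problems, [1, Theorem 4] characterises the infima by an alternative: either
$$\bigcup_{i\in P}\Psi_i(\omega_0)=\{\lambda_i:\ i\in P\},\tag{9}$$
or a scalarisation condition holds. We show that the scalarisation condition is not needed when there are enough criteria.

**Theorem 5.** *Suppose that one of the following conditions holds.*

1. *$(VP)$ is convexlike and $|P|>m$.*
2. (H) *and* (A) *hold and $|P|>n+1$.*

*Then $\omega_0\in cl_+F(E)$ is an infimum if and only if* (9) *holds. In particular, $x^*\in E$ is efficient if and only if* (9) *holds at $\omega_0=F(x^*)$.*

PROOF: If (9) holds and $\omega_0-F(x)\in C$, then every $\lambda_j$ vanishes at $\omega_0-F(x)$. So $F(x)=\omega_0$, and $\omega_0$ is an infimum.

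Conversely, let $\omega_0$ be an infimum and suppose that $\lambda_j$ belongs to no $\Psi_i(\omega_0)$. For each $i\in P^j$ there exists $x_i\in E$ such that $z^i=F(x_i)-\omega_0$ satisfies
$$(\forall k\in P^i)\quad\lambda_kz^i\le0,\qquad\lambda_jz^i<0 .$$
The problem is convexlike in both cases, by Theorem 3 in the second. Hence no non-negative combination of the $z^i$ lies in $-C\setminus\{0\}$. In particular $\lambda_iz^i>0$.

Set $\hat z^i=z^i/\lambda_iz^i$ and write $(\lambda_k\hat z^i)_{k,i\in P^j}=\mathrm{Id}-A$, where $A\ge0$. If $\rho(A)\ge1$, a non-negative eigenvector for $\rho(A)$ gives a combination in $-C\setminus\{0\}$. So $\rho(A)<1$, and $(\mathrm{Id}-A)^{-1}=\sum_{r\ge0}A^r\ge0$.

It follows that the $\hat z^i$ are linearly independent. If $e=\sum t_i\hat z^i$, then $t=(\mathrm{Id}-A)^{-1}\mathbf 1\ge0$, which gives $1=\lambda_je\le0$. Therefore $e$ and the $\hat z^i$ together are linearly independent, and $|P|\le m$. This is a contradiction under Condition 1.

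Under Condition 2, the $\lambda_i$, which span $Y^*$, now form a basis. So $D$ is a simplex of dimension greater than $n$, and every $\lambda\in D_n$ is a convex combination that omits some $\lambda_i$. Let $\varepsilon=\min_{i\in P^j}(-\lambda_jz^i)>0$, and define $y\in Y$ by
$$\lambda_jy=\lambda_j\omega_0-\varepsilon,\qquad\lambda_ky=\lambda_k\omega_0\quad(k\in P^j).$$
If $\lambda\in D_n$ omits $\lambda_i$ with $i\neq j$, then $\lambda y\ge\lambda F(x_i)\ge v(\lambda)$. If it omits $\lambda_j$, then $\lambda y=\lambda\omega_0\ge v(\lambda)$, because $\omega_0+te\in F(E)+C$ for all $t>0$. By (5), $y\in F(E)+C$. Since $\omega_0-y\in C\setminus\{0\}$, the point $\omega_0$ is not an infimum, a contradiction. □

Both bounds on $|P|$ are exact. For the criteria of Example 4, taken on all of $\mathbb R^n$, we have $|P|=m=n+1$. The point $0$ is efficient, and all the sets $\Psi_i(F(0))$ are empty.
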